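# Keeping Every Target Observable: Assigning Arbitrarily Placed Range Sensors in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to assign disjoint teams of range sensors to targets so that every target is well observed. Positions are arbitrary in a space of fixed dimension $d$, and each target may be visible to any subset of the sensors. We measure observability by the inverse condition number of the Jacobian of the unsquared ranges. Our main result rounds any fractional assignment to a random integral one in polynomial time. For every target and every $\gamma$, the probability of a value below $c_d\gamma^{d-1}$ is at most $\binom d2$ times the fractional probability of a value below $\gamma$. The constant $c_d>0$ depends only on $d$.

For pairs of sensors in the plane, a second rounding loses only a factor $6$ in the tracking angle $\theta$. This gives a $6$-approximation for the smallest angle and a randomized $(6+\epsilon)$-approximation for the total error $\sum 1/\sin\theta$. When visibility can be restricted and P $\ne$ NP, the exponent $d-1$ is optimal for every $d\ge3$, and the ratio for the smallest planar angle cannot be below $2$.

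## I. Introduction

A range sensor constrains a target in only one direction. Sensors must therefore work in teams, and the geometry of a team decides how much measurement noise is amplified. A standard measure of this geometry is the condition number of the observability matrix [1]. When each sensor can serve only one target, the targets compete for good teams.

Zhou and Tokekar [2] maximized the *sum* of the targets' observability measures. They gave a greedy $1/3$-approximation for pairs. They also showed that their lower bound on the inverse condition number is neither monotone nor submodular, and turned to other measures for general teams. A large sum does not protect an individual target. In their later simulations, maximizing a sum sometimes leaves a target with fewer than two sensors [3].

Objectives that protect every target go back to the *focus of attention* problem of Isler et al. [4]. It asks for disjoint pairs that minimize the total or the largest error, and it is inapproximable for arbitrary error functions. For range sensors, with error $1/\sin\theta$, Isler et al. gave a $1.42$-approximation when the sensors are equally spaced on a circle. Gfeller et al. [5] gave a $2$-approximation for the smallest angle when the sensors lie on a line and all angles are acute. Related collinear problems have approximation schemes [6], [7]. To our knowledge, no constant factor was known for the total error or the smallest angle with arbitrary positions.

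Two other results come close. Matroid intersection [8] decides whether all targets can be made observable, but ignores conditioning. Brown, Laddha and Singh [9] approximate the smallest eigenvalue of one matrix of constant size. Encoding $L$ targets in their problem requires a matrix of size $dL$.

Our first contribution is a rounding theorem for arbitrary positions in any fixed dimension (Theorem 6). It protects every target at every threshold simultaneously, and its loss does not depend on the number of sensors or targets. Thus, if all targets can be tracked with condition number at most $\kappa$, by teams of any size, we find teams with condition number $O_d(\kappa^{d-1})$. The theorem rests on two new bounds (Section III).

Our second contribution is a planar rounding with the explicit constant $6$ (Theorem 5). It gives a constant-factor approximation for the focus of attention problem with arbitrarily placed range sensors.

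Our third contribution is a set of lower bounds for instances with restricted visibility (Section V). They show that the exponent $d-1$ is optimal. They also settle, up to a constant, the approximability of the worst target for planar pairs under the squared-range measure of [2]. The best ratio is $\Theta(\rho)$, where $\rho$ bounds the ratio between the ranges at a target.

## II. Problem Formulation for Sensor Assignment

Fix $d\ge2$. There are $N$ sensors at $p_1,\dots,p_N\in\mathbb Q^d$ and $L$ targets with estimated positions $o_1,\dots,o_L\in\mathbb Q^d$, where $o_l\ne p_i$. Target $l$ is visible to a set $V_l$ of sensors. The setting of [2] is the case in which every $V_l$ contains all sensors. An *assignment* is a family of disjoint teams $S_l\subseteq V_l$.

The gradient of the range from sensor $i$ to target $l$ is the unit vector
$$a_{li}=\frac{o_l-p_i}{\|o_l-p_i\|}.$$
Let $O_l(S)$ have the rows $a_{li}$, $i\in S$. Define
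$$\omega_l(S)=\frac{\sigma_{\min}(O_l(S))}{\sigma_{\max}(O_l(S))},\qquad \kappa_l(S)=\frac1{\omega_l(S)},$$
with $\omega_l(S)=0$ if the rows do not span $\mathbb R^d$. A *basis* is a team of $d$ sensors with $\omega_l>0$. For a basis, $1\le\sigma_{\max}\le\sqrt d$.

For a planar pair $B$, let $\theta_l(B)\in[0,\pi/2]$ be the angle between its two lines of sight. Then $\omega_l(B)=\tan(\theta_l(B)/2)$. Under independent noise of equal variance, the linearized root mean square error is proportional to $1/\sin\theta_l(B)$.

**Problem 1 (Guaranteed Assignment).** Given rational $\gamma_l\in(0,1]$, find an assignment with $\omega_l(S_l)\ge\gamma_l$ for every $l$.

**Problem 2 (Minimum Error Assignment).** Given rational weights $w_l>0$, find an assignment that minimizes $\sum_l w_l\kappa_l(S_l)$.

We use one relaxation for both problems. A *fractional assignment* gives each target a rational probability distribution $y_l$ over its bases. The marginals $x_{li}=\Pr_{B\sim y_l}(i\in B)$ must satisfy
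$$\sum_l x_{li}\le1\qquad\text{for every sensor }i. \tag{1}$$
This is a linear program with at most $LN^d$ variables. We write $x(I)=\sum_{i\in I}x_i$ and call this the *mass* of $I$. Randomized algorithms may toss coins with rational biases.

The measure in [2] uses squared ranges. If $\tilde O$ has the unnormalized rows $o_l-p_i$ and $u_l$ bounds the target's speed, that measure is
$$\tilde\omega_l(S)=\frac{\sigma_{\min}(\tilde O)}{\sqrt{\sigma_{\max}^2(\tilde O)+u_l^2}}. \tag{2}$$
Our guarantees for (2) assume that the distances from $o_l$ to the sensors of $V_l$ lie in an interval $[R_l/\rho,R_l]$.

## III. Bounding the Observability

In this section we fix a target and drop the index $l$. The proofs are in the appendix. First, large teams cannot be much better conditioned than bases.

**Theorem 1.** *Every team $S$ with $\omega(S)>0$ contains a basis $B$ with $\omega(B)\ge\omega(S)/d^{3/2}$.*

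Next we choose coordinates adapted to a fractional assignment. For a positive definite matrix $A$, put
$$g_i=\frac{Aa_i}{\|Aa_i\|},$$
and let $G_B$ have the columns $g_i$, $i\in B$. Let
$$D=\frac{d(d+1)}2,\qquad \delta=\frac1{(D+1)!},\qquad \eta=\frac{\delta}{4d}.$$
Write $Q_W$ for the orthogonal projection onto a subspace $W$.

Fix a finite family $\mathcal W$ of rational subspaces, of dimensions $1,\dots,d-1$, with the following property. Every subspace $U$ of one of these dimensions has some $W\in\mathcal W$ of the same dimension with $\|Q_U-Q_W\|\le\eta$. The family depends only on $d$. Put
$$I_W=\{i:\operatorname{dist}(g_i,W)<2\eta\}.$$

**Theorem 2.** *Let $x$ be the marginal vector of a distribution over bases. There is a positive definite $A$ such that*
$$x(I_W)\le\dim W\qquad\text{for every }W\in\mathcal W. \tag{3}$$
*For fixed $d$, such an $A$ can be computed in polynomial time.*

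By the choice of $\mathcal W$, every $z\ge0$ that satisfies (3) also satisfies
$$z(\{i:\operatorname{dist}(g_i,U)<\eta\})\le\dim U\qquad\text{for every proper subspace }U. \tag{4}$$

**Remark 1.** Theorem 2 is related to radial isotropic position, due to Barthe [10] and Forster [11]. Isotropy bounds the mass in (4) only by $\dim U/(1-\eta^2)$. That is insufficient here, because any excess forces a rounding that preserves marginals to sometimes choose a nearly singular basis. Condition (4) is the depth condition of Artstein-Avidan, Kaplan and Sharir [12] with no slack in the mass. The exponent $d-1$ also appears in their bound on the isotropic transformation, which requires positive slack.

The matrix $A$ may be very badly conditioned. Even so, a random basis that is always good in the new coordinates competes with every distribution having the same marginals.

**Theorem 3.** *Let $A$ be positive definite and $\Delta\in(0,1]$. Let $B$ be a random basis that always satisfies $|\det G_B|\ge\Delta$. Let $y$ be any distribution over bases with the same marginals as $B$. Then, for all $\gamma>0$,*
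$$\Pr\big(\omega(B)<(\Delta/d^3)^d\,\gamma^{d-1}\big)\le\binom d2\Pr_y(\omega<\gamma).$$

## IV. Assignment Algorithms

Both algorithms have two stages. In the first, each target keeps a bounded number of independent tight constraints while its support shrinks. Once the support has constant size, the target switches to constraints that can be rounded exactly. The counting argument is that of iterative rounding [13], and the random steps are those of dependent rounding [14].

### A. A two-stage rounding procedure

Target $l$ owns a set $E_l$ of *edges*. Each edge is attached to a sensor, and parallel edges are allowed. The vector $x\in[0,1]^{\bigcup_l E_l}$ puts mass at most one on each sensor. Its restriction $x_l$ lies in a polytope
$$P_l\subseteq\{z\in[0,1]^{E_l}:z(E_l)=d\},$$
given by polynomially many integer bounds on the masses of sets.

For $z\in P_l$, let $k(z)$ be the number of fractional coordinates. Let $r(z)$ be the rank of the tight constraints, restricted to those coordinates. Call $z$ *stuck* if $k(z)=0$ or $k(z)<2r(z)$. Call a polytope *simple* if $2r(z)\le k(z)$ at all of its points.

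A polytope whose constraint sets form a laminar family is simple. To see this, remove from each tight set its maximal tight proper subsets. The resulting sets are disjoint, have the same span, and have integer masses. Each therefore contains either no fractional coordinate or at least two. A matroid base polytope is also simple, because its tight rank constraints are spanned by a chain [13, Ch. 5].

A *replacement rule* takes a stuck point $z\in P_l$ and returns, in polynomial time, a simple polytope $P_l'\ni z$ of the form above.

> **Algorithm 1: Two-Stage Rounding**
>
> 1. For each target that has not switched and whose point $x_l$ is stuck, record $z_l=x_l$ and switch from $P_l$ to $P_l'$.
> 2. If $x$ is integral, return $\hat x=x$.
> 3. Find $\xi\ne0$, supported on the fractional coordinates, that keeps all tight target and sensor constraints tight.
> 4. Let $\tau_+,\tau_->0$ be the largest feasible steps along $\xi$ and $-\xi$. Move to $x+\tau_+\xi$ with probability $\tau_-/(\tau_++\tau_-)$, and to $x-\tau_-\xi$ otherwise. Go to Step 1.

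**Theorem 4.** *Given replacement rules, Algorithm 1 runs in polynomial time and returns an assignment with $\hat x_l\in P_l'$ for all $l$. The mean of $z_l$ is the initial vector $x_l$. Conditioned on the history up to the switch of $l$, the mean of $\hat x_l$ is $z_l$.*

*Proof.* Suppose that $k>0$ coordinates are fractional at Step 3. The tight target constraints have rank at most $k/2$ on these coordinates, and their span contains the all-ones vector.

A tight sensor has either no fractional edge or at least two. Hence the tight sensor constraints also have rank at most $k/2$. If their rank equals $k/2$, they cover all fractional edges, and their span contains the all-ones vector as well. In either case the combined rank is below $k$, so $\xi$ exists.

Each move lowers the dimension of the smallest face containing $x$, and there are at most $L$ switches. So there are polynomially many moves. We can take $\xi$ integral with polynomial bit length. Each move then adds polynomially many bits to the common denominator of $x$.

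Every target has switched by the end, since integral points are stuck. Each move has mean zero, so optional stopping gives both statements about means. ∎

### B. A factor of 6 for pairs in the plane

**Theorem 5.** *Let $d=2$. Any fractional assignment $y$ can be rounded in randomized polynomial time to disjoint pairs $B_l$ with the same marginals, such that for all $l$ and all $\varphi>0$,*
$$\Pr\big(\theta_l(B_l)<\varphi\big)\le\Pr_{y_l}(\theta_l<6\varphi).$$

*Proof.* Fix a target and drop its index. The lines through the target form a circle of circumference $\pi$. The distance between two sensors on this circle is their angle $\theta$. As in [4], [5], we divide the sensors into two sides, but here the division depends on the target and on $x$.

*The two sides.* Choose opposite points $\mu,\mu'$ such that each open arc between them has mass at most one. They exist because turning a diameter halfway around the circle exchanges its two arcs. The diameter can be taken through a sensor, so it can be found by enumeration.

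Sensors in the two open arcs get one *left* or one *right* edge, respectively. Sensors at $\mu$ or $\mu'$ get one edge of each kind. Divide their mass so that each side has mass exactly one. Exchanging $\mu$ and $\mu'$ if necessary, assume that the edges within distance $\pi/4$ of $\mu$ have mass at least one.

*The first polytope.* Let $F_t$ be the set of edges at distance less than $t$ from $\mu$. The polytope $P$ requires mass one on each side. For each of the finitely many distinct sets $F_t$, it also requires $z(F_t)\le1$ if $x(F_t)\le1$, and $z(F_t)\ge1$ if $x(F_t)\ge1$. This has two consequences:

- The function $(z(F_t)-1)^+$ is affine on $P$.
- At every point of $P$, the edges farther than $\pi/4$ from $\mu$ have mass at most one.

Nested sets of mass one agree on the support of $z$. Thus $r(z)\le3$. If some edge has value one, a set $F_t$ of mass one contains either all fractional edges or none, so $r(z)\le1$.

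A stuck point is therefore either integral, or has at most five edges in its support with at least two on each side. In both cases its support $Z$ has at most five edges, and at most three on each side.

*The replacement.* For $\varphi>0$, call two edges of $Z$ adjacent if their distance is less than $\varphi$. Call the connected components *$\varphi$-clusters*. The clusters for all $\varphi$ together form a laminar family.

The polytope $P'$ consists of the vectors $z'\in[0,1]^Z$ of mass two that satisfy the following for every cluster $C$: $z'(C)\le1$ if $z(C)\le1$, and $z'(C)\ge1$ if $z(C)\ge1$. It is simple and contains $z$. Each function $(z'(C)-1)^+$ is affine on it.

*A heavy cluster is close to $\mu$.* Let $\varphi\le\pi/12$, and let $C$ be a $\varphi$-cluster with $z(C)>1$. We claim that $C\subseteq F_{3\varphi}$.

The cluster contains edges from both sides. Whenever a left edge is adjacent to a right edge, the short arc between them contains $\mu$ or $\mu'$. Both points cannot occur within $C$. Indeed, $C$ has diameter less than $4\varphi$, so we would get $\pi/2<6\varphi$. Let $\nu$ be the point that occurs.

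From any edge of $C$, a shortest path to the other side takes at most two steps within its own side and then crosses $\nu$. So all of $C$ is at distance less than $3\varphi\le\pi/4$ from $\nu$. If $\nu=\mu'$, the second consequence above gives $z(C)\le1$. Hence $\nu=\mu$, which proves the claim.

*The bound.* If the final pair has angle less than $\varphi$, both of its edges lie in one $\varphi$-cluster. At most one $\varphi$-cluster has $z(C)>1$. Using Theorem 4 and the two affinity properties, with sums over $\varphi$-clusters,
$$\begin{aligned}
\Pr(\theta(B)<\varphi)&\le\mathbb E\sum_C(\hat x(C)-1)^+=\mathbb E\sum_C(z(C)-1)^+\\
&\le\mathbb E\,(z(F_{3\varphi})-1)^+=(x(F_{3\varphi})-1)^+.
\end{aligned}$$
The last quantity is at most the probability under $y$ that both sensors lie in $F_{3\varphi}$. Such a pair has angle less than $6\varphi$.

For $\varphi>\pi/12$ the right side of the theorem equals one. Finally, the algorithm only compares angles between rational vectors, which can be done exactly. ∎

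### C. Assignment in any fixed dimension

**Theorem 6.** *For every fixed $d\ge2$ there is $c_d>0$ with the following property. Any fractional assignment $y$ can be rounded in randomized polynomial time to disjoint bases $B_l$ with the same marginals, such that for all $l$ and all $\gamma>0$,*
$$\Pr\big(\omega_l(B_l)<c_d\gamma^{d-1}\big)\le\binom d2\Pr_{y_l}(\omega_l<\gamma).$$

*Proof.* For each target, take one edge per visible sensor and compute $A$ by Theorem 2. Let $P$ consist of the vectors in $[0,1]^V$ of mass $d$ that satisfy (3). Then $r(z)\le|\mathcal W|+1$. A stuck point $z$ therefore has a support $Z$ of size at most
$$M=2|\mathcal W|+2+d.$$
We construct a matroid on $Z$ whose base polytope contains $z$.

Put $\Delta_0=\eta^d$ and $\Delta_{j+1}=\Delta_j^2/d$. There are at most $\binom Md$ numbers $|\det G_B|$ with $B\subseteq Z$ and $|B|=d$. So, for some $j\le\binom Md$, none of them lies in $[\Delta_{j+1},\Delta_j)$. Define
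$$\mathcal B=\{B\subseteq Z:|B|=d,\ |\det G_B|\ge\Delta_j\}.$$

We check the exchange axiom using the Grassmann–Plücker identity, as in the theory of valuated matroids [15]. For $B,B'\in\mathcal B$ and $i\in B\setminus B'$,
$$|\det G_B|\,|\det G_{B'}|\le\sum_{i'\in B'\setminus B}|\det G_{B-i+i'}|\,|\det G_{B'-i'+i}|.$$
All these determinants have absolute value at most one. Hence some $i'$ has $|\det G_{B-i+i'}|\ge\Delta_j^2/d=\Delta_{j+1}$. By the choice of $j$, the set $B-i+i'$ belongs to $\mathcal B$.

Now let $I\subseteq Z$ have $z(I)>n$, for an integer $0\le n<d$. Choose $d$ vectors $g_i$ one at a time, each at distance at least $\eta$ from the span of the earlier ones. By (4), we can take the first $n+1$ from $I$ and the others from $Z$. Their determinant has absolute value at least $\eta^d\ge\Delta_j$.

Thus $\mathcal B$ is nonempty and is the family of bases of a matroid. In this matroid $z(I)\le\operatorname{rank}(I)$ for all $I$. These inequalities, with $z\ge0$ and $z(Z)=d$, describe the base polytope [8], which we take as $P'$.

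Algorithm 1 now returns bases with the required marginals. They always satisfy $|\det G_{B_l}|\ge\Delta$, where $\Delta=\Delta_{\binom Md}$ depends only on $d$. Theorem 3 gives the result with $c_d=(\Delta/d^3)^d$. ∎

### D. Guarantees for Problems 1 and 2

**Theorem 7.** *Fix $d\ge2$. The following can be done in polynomial time, for arbitrary positions and visibility sets. In (b)–(d), assume that some assignment makes every target observable.*

*(a) Deterministically, either certify that Problem 1 has no solution with teams of any size, or find bases with $\omega_l(B_l)\ge c_d(\gamma_l/d^2)^{d-1}$ for all $l$.*

*(b) Find random bases such that*
$$\mathbb E\sum_l w_l\kappa_l(B_l)\le C_d\min_S\sum_l w_l\kappa_l(S_l)^{d-1}.$$
*The minimum is over assignments with teams of any size, and $C_d$ depends only on $d$. For $d=2$ this is a constant-factor approximation for Problem 2.*

*(c) Among assignments of pairs in the plane, deterministically approximate $\max\min_l\theta_l$ within $6$ and $\max\min_l\omega_l$ within $24/\pi$. Also approximate $\min\sum_l w_l/\sin\theta_l$ within $6+\epsilon$ in expectation, for any fixed $\epsilon>0$.*

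*(d) Among assignments of pairs in the plane, with range ratio at most $\rho$ and any speed bounds, deterministically approximate $\max\min_l\tilde\omega_l$ within $11\rho$.*

*Proof.* Every branch of Algorithm 1 has positive probability. A guarantee that holds with probability one therefore holds when the coin tosses are fixed arbitrarily.

(a) Solve (1) using only bases with $\omega_l\ge\gamma_l/d^2$. By Theorem 1, this program is feasible whenever Problem 1 is. If it is feasible, apply Theorem 6.

(b) Minimize $\sum_l w_l\mathbb E_{y_l}\kappa_l^{d-1}$ subject to (1), approximating the costs within a factor of two. By Theorem 1, the value is within a factor depending on $d$ of the stated minimum, or smaller. Theorem 6 gives
$$\Pr\big(c_d\kappa_l(B_l)>t\big)\le\binom d2\Pr_{y_l}(\kappa_l^{d-1}>t).$$
Integrate over $t>0$.

(c) Among the polynomially many pair angles, find the largest $\varphi$ for which (1) is feasible using only pairs with $\theta_l\ge\varphi$. Theorem 5 gives all targets an angle of at least $\varphi/6$. The claim for $\omega_l$ follows from
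$$\tan(\theta/12)\ge\theta/12\ge(\pi/24)\tan(\theta/2),\qquad 0\le\theta\le\pi/2.$$
For the sum, solve the linear program with sufficiently accurate rational costs. By Theorem 5, $\theta_l(B_l)$ stochastically dominates one sixth of the angle drawn from $y_l$. Now use $\sin\theta\le6\sin(\theta/6)$.

(d) Let $h_l=R_l/\sqrt{R_l^2+u_l^2}$. If $R$ is the larger range in a pair, then $\sigma_{\min}(\tilde O)\le R\sigma_{\min}(O)$ and $\sigma_{\max}(\tilde O)\ge R$. We also have $\sigma_{\min}(\tilde O)\ge(R_l/\rho)\sigma_{\min}(O)$ and $\sigma_{\max}(\tilde O)\le R_l\sigma_{\max}(O)$. Since $1\le\sigma_{\max}(O)\le\sqrt2$,
$$h_l\omega_l/\rho\le\tilde\omega_l\le\sqrt2\,h_l\omega_l.$$
Find the largest $\lambda$ for which (1) is feasible using only pairs with $\tilde\omega_l\ge\lambda$. These pairs have $\omega_l\ge\lambda/(\sqrt2h_l)$. Rounding as in (c) gives
$$\tilde\omega_l(B_l)\ge\frac{\pi\lambda}{24\sqrt2\,\rho}\ge\frac{\lambda}{11\rho}.$$
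∎

## V. Limits on Approximation

The following bounds use actual sensor and target positions, together with restricted visibility sets. We do not claim them for full visibility. The proof is in the appendix.

**Theorem 8.** *The following problems are NP-hard, even when $N=dL$.*

*(a) For any fixed $d\ge3$ and rational $\varepsilon\in(0,1/3)$: distinguish instances in which some assignment has all $\omega_l\ge\varepsilon/3$ from instances in which every assignment has some $\omega_l\le\varepsilon^{d-1}$.*

*(b) In the plane: approximate $\max\min_l\theta_l$ over assignments of pairs, or $\max\min_l\omega_l$, within any factor below $2$.*

*(c) In the plane, for any fixed range ratio $\rho\ge5$ and with $u_l=0$: approximate $\max\min_l\tilde\omega_l$ within $\rho/5$.*

By (a), the exponent in Theorem 7(a) cannot be lowered for $d\ge3$ unless P = NP. By (c), Theorem 7(d) is optimal up to a constant factor under the same assumption.

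The exponent in Theorem 7(b) cannot be lowered for $d\ge3$ unless NP = RP. Indeed, the reduction in (a) is polynomial in the bit length of $\varepsilon$, and $L$ does not depend on $\varepsilon$. For an exponent $e<d-1$ and a constant $C$, choose $\varepsilon$ with $2CL(3/\varepsilon)^e<\varepsilon^{-(d-1)}$ and apply Markov's inequality.

## VI. Conclusion

We showed that a fractional assignment of range sensors can be rounded while protecting every target, with a loss independent of the size of the network. For pairs in the plane the loss is a factor of $6$ in angle. In fixed dimension $d\ge3$ it is a power $d-1$ of the condition number, which is unavoidable when visibility is restricted unless P = NP.

The results concern one set of position estimates and do not improve the $1/3$ ratio for the sum objective of [2]. The constant $c_d$ from our proof is extremely small, so Theorem 6 does not yet give a practical algorithm for $d=3$. It remains open to improve this constant, to close the planar gap between $2$ and $6$, and to decide whether full visibility allows a smaller exponent.

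## Appendix

We use the following fact twice. If $B$ is a basis with $\omega(B)\ge\gamma$ and $W$ is a subspace of dimension $k<d$, then
$$\big|\{i\in B:\operatorname{dist}(a_i,W)<\gamma/\sqrt d\}\big|\le k. \tag{5}$$
Otherwise, projecting $k+1$ of these rows onto $W$ would give a singular matrix at distance less than $\gamma$ from $O(B)$. This contradicts $\sigma_{\min}(O(B))\ge\gamma$.

### Proof for Theorem 1

Choose a basis $B\subseteq S$ that maximizes $|\det O(B)|$. By Cramer's rule, each $a_i$ with $i\in S$ is a combination of the rows of $O(B)$ with coefficients in $[-1,1]$. Hence
$$\|O(S)v\|^2\le d|S|\,\|O(B)v\|^2\qquad\text{for all }v.$$
The rows are unit vectors, so $\sigma_{\max}^2(O(S))\ge|S|/d$. Therefore
$$\omega(S)\le d\,\sigma_{\min}(O(B))\le d^{3/2}\omega(B).$$
∎

### Proof for Theorem 2

By (5), there is $h\in(0,1]$ such that
$$x(\{i:\operatorname{dist}(a_i,U)<h\})\le\dim U\qquad\text{for every proper subspace }U. \tag{6}$$
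Put $T=\ln(1/(2\eta h))>0$. We look for $A=e^X$, where $X$ is symmetric with trace zero. Let $\xi_1\le\dots\le\xi_d$ be the eigenvalues of $X$.

*A continuous vector field.* For $W\in\mathcal W$ and $1\le k<d$, define
$$\phi_W(X)=\max_{I:\,x(I)>\dim W}\ \min_{i\in I}\big(2\eta-\operatorname{dist}(g_i,W)\big)^+,$$
$$\psi_k(X)=(\xi_{k+1}-\xi_k-T)^+.$$
The function $\phi_W$ is continuous and bounded. It is positive exactly when (3) fails for $W$.

When $\psi_k>0$, let $R_k$ be the projection onto the span of the top $d-k$ eigenvectors of $X$. The product $\psi_kR_k$, extended by zero, is continuous. Set
$$\Phi(X)=\sum_{W\in\mathcal W}\phi_WQ_W+\sum_k\psi_kR_k.$$

Let $\ell=\xi_d-\xi_1$, so that $\ell\ge\|X\|$. Since $X$ has trace zero,
$$\operatorname{tr}(R_kX)=\frac1d\sum_{i\le k<j}(\xi_j-\xi_i)\ge\frac\ell d.$$
Also $\sum_k\psi_k\ge\ell-dT$. The first sum in $\Phi$ contributes $O(\ell)$ in absolute value to $\operatorname{tr}(\Phi(X)X)$. So this trace is positive on a sufficiently large sphere.

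A continuous vector field on a ball that points outward on the boundary has a zero, by Brouwer's theorem. Apply this to the trace-free part of $\Phi$. We obtain $X$ with
$$\Phi(X)=\lambda\,\mathrm{Id},\qquad\lambda\ge0.$$
If $\lambda=0$, taking traces shows that every $\phi_W$ vanishes, and (3) holds. We now rule out $\lambda>0$.

*Reduction to few sets.* Suppose $\lambda>0$. By Carathéodory's theorem for cones,
$$\mathrm{Id}=\sum_{j=1}^nw_j\Pi_j,\qquad n\le D,\quad w_j>0, \tag{7}$$
where each $\Pi_j$ has a positive coefficient in $\Phi(X)$. Let $k_j$ be its rank. We attach to $\Pi_j$ a set $J_j$ whose vectors $g_i$ are at distance less than $2\eta$ from the range of $\Pi_j$.

- If $\Pi_j=Q_W$, take $J_j=I_W$. Then $x(J_j)>k_j$. Call such an index *strict*.
- If $\Pi_j=R_k$, take $J_j=\{i:\|R_ka_i\|\ge h\}$. By (6), $x(J_j)\ge d-k=k_j$. For $i\in J_j$,
$$\|(\mathrm{Id}-R_k)g_i\|\le\frac{e^{\xi_k}}{h\,e^{\xi_{k+1}}}<2\eta.$$

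Every $R_k$ in (7) annihilates a unit eigenvector of $X$ for $\xi_1$. Evaluating the quadratic form (7) at this vector gives
$$\sum_{j\text{ strict}}w_j\ge1. \tag{8}$$

*Making the strict inequalities uniform.* Maximize $\tau\ge0$ over vectors $x'\ge0$ of mass $d$, subject to
$$x'(J_j)\ge k_j+\tau\quad(j\text{ strict}),\qquad x'(J_j)\ge k_j\quad(\text{other }j).$$
The optimum is finite by (8), and it is positive because $x$ is feasible with some $\tau>0$.

With slack variables, this program has at most $D+1$ rows, coefficients in $\{0,\pm1\}$, and integer right sides. By Cramer's rule, a basic optimal solution has $\tau\ge1/(D+1)!=\delta$.

The trace of (7) is $\sum_jw_jk_j=d$. Together with (8), this gives $\sum_jw_jx'(J_j)\ge d+\delta$. On the other hand,
$$(1-4\eta^2)\sum_jw_jx'(J_j)\le\sum_ix'_i\sum_jw_j\|\Pi_jg_i\|^2=d.$$
Since $\eta=\delta/(4d)$, we have $(1-4\eta^2)(d+\delta)>d$. This is a contradiction.

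*Computation.* Membership of $i$ in $I_W$ is the inequality
$$\|(\mathrm{Id}-Q_W)A(o-p_i)\|^2<4\eta^2\|A(o-p_i)\|^2.$$
It is quadratic in the $D$ entries of $A$ and has rational coefficients. Positive definiteness is determined by the signs of the leading principal minors.

For rational polynomials of bounded degree in a fixed number of variables, one can compute in polynomial time a point realizing each realizable sign pattern. Its coordinates are algebraic numbers of bounded degree and polynomial bit size [16, Ch. 13]. We test (3) at each such point. The squared determinants used in Theorem 6 are rational functions of $A$ of bounded degree, so they can also be compared exactly. ∎

### Proof for Theorem 3

The claim is trivial for $\gamma>1$. Otherwise put
$$p=\Pr_y(\omega<\gamma),\qquad h=\gamma/\sqrt d,\qquad K=d/\Delta.$$
Use orthonormal coordinates in which $A=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$, with $\alpha_1\le\dots\le\alpha_d$. Let $W_k$ be the span of the first $k$ coordinate vectors, and let
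$$J_k=\{i:\operatorname{dist}(a_i,W_k)<h\}.$$
These sets increase with $k$. By (5) and the equality of marginals,
$$\mathbb E|B\cap J_k|\le k+(d-k)p. \tag{9}$$

*The basis usually respects large gaps.* Call $k$ a *cut* if $\alpha_{k+1}/\alpha_k>K/h$. If $k$ is a cut and $i\notin J_k$, the component of $g_i$ in $W_k$ has norm at most $\alpha_k/(h\alpha_{k+1})<1/K$.

Suppose $B$ contained $d-k+1$ such sensors. Project their columns onto $W_k^\perp$ one at a time. By Hadamard's inequality, each projection changes $\det G_B$ by less than $1/K$. The final determinant is zero, so $|\det G_B|<d/K=\Delta$, which is impossible.

Thus $|B\cap J_k|\ge k$ always holds at a cut. By (9) and Markov's inequality, it is strict with probability at most $(d-k)p$. Outside an event of probability at most $\binom d2p$, we therefore have
$$|B\cap J_k|=k\qquad\text{at every cut }k. \tag{10}$$

*Shrinking the gaps.* Assume (10). Order $B$ as $i_1,\dots,i_d$ so that $B\cap J_k=\{i_1,\dots,i_k\}$ at every cut. Define
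$$\beta_1=\alpha_1,\qquad\frac{\beta_{k+1}}{\beta_k}=\min\Big\{\frac{\alpha_{k+1}}{\alpha_k},\frac Kh\Big\},\qquad\lambda_k=\frac{\beta_k}{\alpha_k}.$$
The sequence $\lambda_k$ is nonincreasing, starts at one, and changes only across cuts.

Let $H=\operatorname{diag}(\lambda)\,G_B\operatorname{diag}(\lambda)^{-1}$. Then $|\det H|\ge\Delta$, and
$$H_{rj}=\frac{\beta_r(a_{i_j})_r}{m_j},\qquad m_j=\lambda_j\|Aa_{i_j}\|.$$
We claim that $|H_{rj}|\le1$ and $m_j\ge\beta_1$ for all $r,j$.

If there is no cut below $j$, then $\lambda_j=1$. Hence $m_j\ge\alpha_1=\beta_1$ and $|H_{rj}|\le|(G_B)_{rj}|\le1$.

Otherwise let $k<j$ be the largest cut below $j$. Since $i_j\notin J_k$ and $\lambda_j=\lambda_{k+1}$,
$$m_j\ge\lambda_{k+1}h\alpha_{k+1}=h\beta_{k+1}=K\beta_k\ge\beta_k.$$
This gives $m_j\ge\beta_1$, and $|H_{rj}|\le1$ for $r\le k$. For $r>k$ we have $\lambda_r\le\lambda_j$, so $|H_{rj}|\le|(G_B)_{rj}|\le1$. The claim follows.

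Consequently $\|H\|\le d$ and $\sigma_{\min}(H)\ge\Delta d^{1-d}$. Since
$$O(B)^T=\operatorname{diag}(\beta)^{-1}H\operatorname{diag}(m),$$
we obtain
$$\omega(B)\ge\frac{\beta_1}{\beta_d}\cdot\frac{\Delta d^{1-d}}{\sqrt d}\ge\Big(\frac hK\Big)^{d-1}\frac{\Delta d^{1-d}}{\sqrt d}\ge\Big(\frac{\Delta}{d^3}\Big)^d\gamma^{d-1}.$$
∎

### Proof for Theorem 8

One reduction proves all three parts. Only one type of target, the *gate*, differs between them.

*Gates.* A gate has $m$ ordered *ports*. Port $j$ consists of two sensors, $e_j$ and $f_j$. The gate also has $d-m$ private sensors, and it sees no others. We describe each sensor by its offset from the gate. Each gate has a *good* and a *bad* value with three properties:

- **G1.** A team with the private sensors and one sensor per port attains at least the good value if no two consecutive ports use $f$.
- **G2.** The team with the private sensors and every $f_j$ has at most the bad value.
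- **G3.** A team of size $d$ that exceeds the bad value has at least $m-j+1$ sensors from ports $j,\dots,m$, for every $j$.

For (a), let $m=d-1$ and let $b_0,\dots,b_m$ be the coordinate vectors. The private sensor is at $b_0$, and
$$e_j=b_j,\qquad f_j=b_{j-1}+\varepsilon b_j.$$
The good value is $\varepsilon/3$ and the bad value is $\varepsilon^{d-1}$.

A team as in G1 splits into orthogonal blocks. Each block is a single vector or a pair at angle $\arctan\varepsilon$. Thus
$$\omega\ge\frac{\varepsilon}{1+\sqrt{1+\varepsilon^2}}\ge\frac\varepsilon3.$$
For G2, the vector $\sum_{j=0}^m(-\varepsilon)^{m-j}b_j$ has norm at least one and is orthogonal to every $f_j$. Its inner product with $b_0$ is $\pm\varepsilon^m$, so $\omega\le\varepsilon^m$. For G3, the private sensor and the ports before $j$ span only $j$ dimensions.

For (b), let $m=2$ and $\tan\alpha=1/4$. Put $e_1,f_1,f_2,e_2$ in the rational directions $0,\alpha,2\alpha,3\alpha$, in this order. The good angle is $2\alpha$ and the bad angle is $\alpha$. All three properties follow by inspection. The corresponding values of $\omega$ have ratio $\tan\alpha/\tan(\alpha/2)>2$.

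For (c), let $m=2$ and $t=\lfloor\rho\rfloor-1$. Put
$$e_1=(t,0),\qquad f_1=(1,0),\qquad e_2=(0,1),\qquad f_2=(t,1).$$
The range ratio is at most $\rho$. Here $\tilde\omega=|\det\tilde O|/\sigma_{\max}^2(\tilde O)$. The three pairs in G1 have value at least $1/(3t)$. The pair $\{f_1,f_2\}$ has value at most $1/t^2$, and $\{e_1,f_1\}$ is singular. So the properties hold with a ratio of $t/3>\rho/5$ between the good and bad values.

*The source problem.* For every $q\ge4$, it is NP-hard to distinguish $q$-colorable graphs from graphs that are not $\big(\binom q{\lfloor q/2\rfloor}-1\big)$-colorable [17]. Fix $q$ so that the latter number is at least $qm$. Let the input graph have vertices $1,\dots,n$.

For every color $a$ and every increasing path $v_1<\dots<v_m$ in the graph, create a gate. Label its $j$th port $(v_j,a)$. There are at most $qn^m$ gates.

For each label $(v,a)$, list the ports with this label as $1,\dots,h$, where $h$ may be zero. Denote their sensors by $e^1,f^1,\dots,e^h,f^h$, and add one new sensor $f^0$. We call these sensors a *chain* and say that they have *class* $v$.

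Add the following targets, called *relays*:

- For $i=1,\dots,h$ in each chain, one relay that sees $f^{i-1}$ and $e^i$.
- For each vertex $v$, one *selector* that sees the sensor $f^0$ in each of its $q$ chains.
- For each vertex $v$, a further $q-1$ relays that see the last sensor $f^h$ in each of its chains.

Every relay also has $d-1$ private sensors. If $n_v$ ports have class $v$, then there are $2n_v+q$ sensors of class $v$ and $n_v+q$ relays that see them. Counting gives $N=dL$.

*Positions.* Place the gates and the sensors $f^0$ so that all points defined so far are distinct and lie within distance $\Lambda/12$ of the origin, for a sufficiently large integer $\Lambda$. Place the relays at distinct points of the first coordinate axis, within $\Lambda/12$ of $-\Lambda b_0$. Give their private sensors the offsets $\Lambda b_1,\dots,\Lambda b_{d-1}$.

Every class sensor then has an offset within $\Lambda/6$ of $\Lambda b_0$ from every relay. A relay with its private sensors and any one class sensor has value at least $1/2$, with either normalized or unnormalized rows. This exceeds the good value in each part. Its range ratio is at most $7/5$.

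*Colorable graphs.* Take a proper $q$-coloring. In the chain of $v$ for its own color, the selector takes $f^0$, relay $i$ takes $e^i$, and the gates take the sensors $f^i$ with $i\ge1$. In each other chain, relay $i$ takes $f^{i-1}$, the gates take the sensors $e^i$, and one of the $q-1$ further relays takes $f^h$. Every target takes its private sensors.

Consecutive ports of a gate carry adjacent vertices and the same color. They therefore never both use $f$. By G1, every target attains the good value.

*The converse.* Suppose every target exceeds the bad value. Since $N=dL$, every team has exactly $d$ sensors.

Give a sensor of class $v$ the weight $v$, and give private sensors weight zero. Each relay takes at least one class sensor, so the gates receive total weight at most $\sum_vvn_v$.

Consider a gate on $v_1<\dots<v_m$, and put $v_0=0$. If it takes $N_j$ sensors from ports $j,\dots,m$, then by G3 its weight is
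$$\sum_j(v_j-v_{j-1})N_j\ge\sum_j(v_j-v_{j-1})(m-j+1)=\sum_jv_j.$$
Summed over the gates, the right sides equal $\sum_vvn_v$. Equality must hold everywhere. Hence each gate takes its private sensors and exactly one sensor from each port, and each relay takes exactly one class sensor.

Color $v$ by the chain from which its selector takes $f^0$. In that chain, relay $1$ must take $e^1$, so the gate of port $1$ takes $f^1$. Then relay $2$ must take $e^2$, and so on. Every port in the chain uses $f$. By G2, the coloring has no monochromatic increasing path on $m$ vertices.

Finally, label each vertex by its color and by the number of vertices in the longest monochromatic increasing path that ends there. Adjacent vertices receive different labels. The graph is therefore $q(m-1)$-colorable, which completes the reduction. ∎
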